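# Something Will Come of Nothing: Zero-Noise Flow Policies Are Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow policy can be run deterministically by setting its initial noise to zero, and the minimal iterative policy (MIP) of Pan et al. (2025) is a two-step version of this procedure. We ask what kind of statistic of the demonstrations these policies compute. Although every step is a least-squares prediction, the ideal zero-noise flow behaves like a median. In every dimension, if one action has probability $p>1/2$, then every seed with $|z|<\Phi^{-1}(p)$ is sent exactly to that action, wherever the remaining mass lies. This radius is optimal. The breakdown point at seed $z$ is therefore $\Phi(-|z|)$, up to rounding on finite datasets, and at $z=0$ it is the largest that an equivariant estimator can have. The same value holds for every population law if the flow is stopped before its terminal time; we show that some such condition is needed. Finally, we measure what each iteration contributes. If a fraction $\varepsilon$ of a deterministic expert's actions is moved by at most $R$, the best $N$-step zero-noise Euler policy has worst-case error $\Theta(\varepsilon)^N R$. Regression and MIP are the cases $N=1$ and $N=2$.

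## 1 Introduction

Generative control policies are trained to sample from the distribution of demonstrated actions, yet a robot needs only one good action. Pan et al. (2025) show how little the sampling matters on common benchmarks. Replacing a flow policy's Gaussian seed by $z=0$ barely changes its success rate. Their MIP, which makes two deterministic predictions starting from zero, performs about as well as the full flow.

The theory of flow matching says little about this way of running a flow. Its guarantees concern the law of the output under a random seed, whereas the origin is a single seed, and a very atypical one in high dimension. Three guesses about the zero-noise action are natural:

- **H1.** It is essentially a mean. Each step minimizes a squared loss, so a few bad demonstrations should move it arbitrarily far.
- **H2.** Any robustness it has in one dimension degrades in higher dimensions, where outliers can pull from many directions and at many scales.
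- **H3.** Two steps compute essentially the same statistic as many steps.

We test these guesses with the standard question of robust statistics:

> **What fraction of the demonstrations must be corrupted to take control of a zero-noise policy, and how does the answer depend on the number of steps?**

**The gap between flows and optimal transport.** For optimal transport maps, the breakdown point at a seed equals its Tukey depth (Avella-Medina and González-Sanz, 2024; Paindaveine and Passeggeri, 2024). For a Gaussian seed this depth is $\Phi(-|z|)$. Those results rest on the monotonicity of optimal maps. Flow maps need not be monotone, and the set of seeds sent to a given atom need not be convex (Pierret et al., 2026). A different argument is required.

### 1.1 Contributions

**Contribution 1 (The flow obeys majority rule, Section 3.1).** An action of probability $p>1/2$ attracts the whole ball of seeds $|z|<\Phi^{-1}(p)$. This follows from a sharp, dimension-free inequality that needs no moment or separation assumption. Errors in the velocity field enter the inequality additively.

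**Contribution 2 (The exact breakdown point, Sections 3.2 and 3.3).** The flow has the same breakdown point as optimal transport on finite datasets, for clean laws whose density dominates a Gaussian function, and for all clean laws under early stopping. This refutes H1 and H2. We also exhibit a failure at the terminal time and determine its exact rate.

**Contribution 3 (Each step gains one power of $\varepsilon$, Section 4).** We prove upper and lower bounds of the form $\Theta(\varepsilon)^N R$ on the bias of $N$-step policies, optimized over all time grids. This refutes H3.

**Takeaway.** Iterated denoising turns least-squares predictors into an estimator with the best possible breakdown point. This benefit needs neither sampling nor a robust loss.

## 2 Preliminaries

Fix an observation, and let $\mu$ be the conditional law of the demonstrated action $a\in\mathbb R^d$. We study ideal policies, meaning exact minimizers of the training losses under $\mu$. We write $\varphi$ and $\Phi$ for the one-dimensional standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $B_r$ for the closed ball of radius $r$ about the origin. Constants $c_\delta,C_\delta>0$ depend only on $\delta$.

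**Flow policies.** For the interpolant $I_t=ta+(1-t)z$ with independent $z\sim\mathrm N(0,\mathbf I)$, the optimal velocity is $b_t(x)=(\mathbb E[a\mid I_t=x]-x)/(1-t)$. The policy solves $\dot a_t=b_t(a_t)$ from $a_0=z$. In the variables $\lambda=t/(1-t)$ and $u_\lambda=a_t/(1-t)$, this equation becomes

$$
u'_\lambda=m_\lambda(u_\lambda),\qquad u_0=z, \tag{2.1}
$$

where $m_\lambda$ is the posterior mean

$$
m_\lambda(u)=\frac{1}{Z_\lambda(u)}\int a\,e^{-|u-\lambda a|^2/2}\,d\mu(a),\qquad Z_\lambda(u)=\int e^{-|u-\lambda a|^2/2}\,d\mu(a).
$$

Equation (2.1) has a unique global solution for every $\mu$ and $z$ (Lemma A.1). The *early-stopped action* and the *terminal action* are

$$
y_\lambda=u_\lambda/\lambda=a_t/t,\qquad \pi_\mu(z)=\lim_{\lambda\to\infty}y_\lambda .
$$

We do not assume that the limit exists: $|\pi_\mu(z)|$ always means $\limsup|y_\lambda|$.

Translating $\mu$ by $v$ replaces $u_\lambda$ by $u_\lambda+\lambda v$. Dilating $\mu$ by $c$ replaces $u_\lambda$ by $u_{c\lambda}$. Thus $\pi_\mu(0)$ is equivariant under translations and dilations, and it is also equivariant under orthogonal maps.

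When $d=1$, differentiating along (2.1) gives the familiar conservation law

$$
\int\Phi(u_\lambda-\lambda a)\,d\mu(a)=\Phi(z). \tag{2.2}
$$

So on the line, the zero-noise flow tracks the median of a Gaussian smoothing of $\mu$.

**Few-step policies.** Euler's method for $b_t$ on a grid $0=t_0<\dots<t_N=1$, started at zero, becomes

$$
u_0=0,\qquad u_{k+1}=u_k+(\lambda_{k+1}-\lambda_k)\,m_{\lambda_k}(u_k),\qquad \pi^N_\mu=m_{\lambda_{N-1}}(u_{N-1}). \tag{2.3}
$$

For $N=1$ this is regression, $\pi^1_\mu=\mathbb E[a]$. For $N=2$ it is $\mathbb E[a\mid I_{t_1}=t_1\mathbb E a]$, which is the ideal MIP with $t_\star=t_1$.

**Breakdown points.** We use Huber's (1964) model $\mu=(1-\varepsilon)\mu_0+\varepsilon\mu_1$. The breakdown point at the clean law $\mu_0$ is the infimum of those $\varepsilon$ for which the output is unbounded as $\mu_1$ varies. For a dataset, $\mu$ is the empirical measure. The finite-sample breakdown point is the smallest fraction of points whose replacement makes the output unbounded (Donoho and Huber, 1983).

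## 3 The zero-noise flow is as robust as a median

### 3.1 A majority always wins

**Theorem 1 (Majority rule).** *Let $\mu$ be a probability measure on $\mathbb R^d$ with $\mu(\{a^\star\})\ge p>1/2$. For an absolutely continuous path $u:[0,\Lambda]\to\mathbb R^d$, define its defect $\mathcal E=\int_0^\Lambda|u'_\lambda-m_\lambda(u_\lambda)|\,d\lambda$. Then*

$$
p\,\Phi\big(|u_\Lambda-\Lambda a^\star|\big)\le\Phi(|u_0|)+\mathcal E. \tag{3.1}
$$

*In particular, if $|z|<\Phi^{-1}(p)$, then $\pi_\mu(z)=a^\star$, and for all $t<1$,*

$$
|a_t-ta^\star|\le(1-t)\,\Phi^{-1}\big(\Phi(|z|)/p\big).
$$

The proof is in Appendix B. For a learned velocity $\hat b$, the defect is $\int|\hat b_t-b_t|\,dt/(1-t)$, evaluated along the learned trajectory. No exponential factor multiplies this error.

**Remark 3.1 (Sharpness).** Write $z=|z|\theta$ with $|\theta|=1$, and take $\mu=p\delta_0+(1-p)\delta_\theta$. Then $u_\lambda=s_\lambda\theta$, and (2.2) reads

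$$
p\,\Phi(s_\lambda)+(1-p)\,\Phi(s_\lambda-\lambda)=\Phi(|z|).
$$

If $\Phi(|z|)<p$, then $s_\lambda$ is bounded and (3.1) becomes an equality as $\Lambda\to\infty$. If $\Phi(|z|)>p$, then $s_\lambda-\lambda$ is bounded and $\pi_\mu(z)=\theta$. So no arrangement of outliers, in any dimension, has a lower threshold for capturing a seed than a single point does.

**Why the theorem holds.** Take $a^\star=0$. The quantity conserved in (2.2) is the smoothed mass lying behind the particle. In higher dimensions we replace it by the integral of the smoothed density along the segment from $0$ to $u_\lambda$, plus a radial tail term. Radial motion cancels exactly, as it does on the line. Outliers off the segment's axis can increase this quantity by rotating the segment, but they also decrease it as they drift away. We show that the decrease dominates when the outliers are a minority.

### 3.2 The breakdown point is $\Phi(-|z|)$ in every dimension

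At high noise levels, a bounded cluster looks like an atom. The defect term in (3.1) lets us use this to treat general clean data.

**Theorem 2 (Breakdown point).** *Fix $z=|z|\theta\in\mathbb R^d$ with $|\theta|=1$.*

*(a) Let $\mu_0$ be arbitrary, let $\varepsilon>\Phi(-|z|)$, and put $\mu=(1-\varepsilon)\mu_0+\varepsilon\delta_{R\theta}$. Then $|u_\lambda-\lambda R\theta|$ is bounded uniformly over $\lambda\ge0$ and all sufficiently large $R$. In particular, $\pi_\mu(z)=R\theta$ for such $R$.*

*(b) For every dataset of $n$ points, $|\pi_\mu(z)|$ stays bounded under replacement of $k$ points if $k/n<\Phi(-|z|)$, and does not if $k/n>\Phi(-|z|)$. At $z=0$, the finite-sample breakdown point is exactly $\lceil n/2\rceil/n$.*

*(c) If $\mu_0$ has a density bounded below by $ce^{-C|a|^2}$ for some $c,C>0$, then the breakdown point of $\pi_\mu(z)$ at $\mu_0$ is exactly $\Phi(-|z|)$.*

Proofs for the rest of this section are in Appendix C. The value $\lceil n/2\rceil/n$ is the maximum for translation equivariant estimators (Lopuhaä and Rousseeuw, 1991).

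The choice of fixed seed matters. A seed drawn once from $\mathrm N(0,\mathbf I)$ and then frozen has $|z|\approx\sqrt d$, so its threshold $\Phi(-|z|)$ is exponentially small in $d$. Only the origin attains $1/2$.

### 3.3 Early stopping or a small jitter handles every clean law

**Theorem 3 (Bias bounds).** *Let $r,\delta>0$.*

*(a) If $\mu(B_r)\ge\Phi(|z|)+\delta$, then for all $\lambda\ge1/r$,*

$$
|y_\lambda|\le C_\delta\,r\sqrt{1+\log(\lambda r)}.
$$

*(b) Suppose $0<\rho\le1$ and $\mu(B_r)\ge\Phi(|z|+\rho)+\delta$. Let $\zeta$ be uniform on $z+B_\rho$. Then $\pi_\mu(\zeta)$ exists almost surely, and*

$$
\mathbb E|\pi_\mu(\zeta)|\le C_\delta\,r\sqrt{1+\log\big(d\log(e/\rho)\big)}.
$$

By Theorems 2(a) and 3(a), the flow stopped at any fixed $t\in(0,1)$ has breakdown point $\Phi(-|z|)$ at **every** clean law. The logarithm in Theorem 3(a) cannot be removed, and Theorem 2(c) needs some hypothesis on $\mu_0$.

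**Proposition 3.2 (Failure at the terminal time).** *Let $\mu_0$ be uniform on $\{(0,1),(0,-1)\}\subset\mathbb R^2$, let $z=0$, and let $0<\varepsilon<1/2$. Then*

$$
\sup_{\mu_1}|y_\lambda|\ge\tfrac13\sqrt{\log\lambda}\quad\text{for all large }\lambda,\qquad\text{and}\qquad\sup_{\mu_1}|\pi_\mu(0)|=\infty .
$$

In this example the trajectory is exactly tied between two clean actions. The outliers form a slowly narrowing corridor, and the trajectory slides along its axis. Theorem 3(b) shows that even an exponentially small jitter of the seed repairs this at little cost.

## 4 Each step gains one power of $\varepsilon$

Implemented policies take few steps, and their actions have bounded range. For $0\le r\le R$, define the optimal worst-case bias

$$
\mathrm{Bias}_N(\varepsilon,r,R)=\inf_{\text{grids}}\ \sup_{\mu_0(B_r)=\mu_1(B_R)=1}\big|\pi^N_{(1-\varepsilon)\mu_0+\varepsilon\mu_1}\big| .
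$$

The grid may depend on $\varepsilon,r,R$. The policy (2.3) is translation equivariant, so centering the balls at the origin gives it no information.

**Theorem 4 (Bias of $N$-step policies).** *For all $d,N\ge1$ and $0<\varepsilon\le\frac12-\delta$,*

$$
\max\Big\{r,\ \Big(\frac{\varepsilon}{16}\Big)^NR\Big\}\ \le\ \mathrm{Bias}_N(\varepsilon,r,R)\ \le\ C_\delta\Big(r+\Big(\frac{\varepsilon}{\varepsilon+c_\delta}\Big)^NR\Big).
$$

*The upper bound is achieved by a grid on which $\lambda_k+1/R$ is a geometric sequence.*

The proof is in Appendix D. For a deterministic expert ($r=0$) and $\varepsilon\le\frac12-\delta$, our results give the following hierarchy.

| Ideal policy | Worst-case error |
|---|---|
| Regression | $\varepsilon R$ |
| MIP, best $t_\star$ | $\Theta(\varepsilon^2R)$ |
| $N$ Euler steps from zero, best grid | $\Theta(\varepsilon)^NR$ |
| Exact flow from zero | $0$ |

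For large $R/r$, the number of steps needed to reach error $O(r)$ is of order $1+\log(R/r)/\log(1/\varepsilon)$, in every dimension. Letting $R\to\infty$ shows that every fixed grid has population breakdown point zero.

**Both noise and iteration are needed.** Pan et al. ablate MIP in two ways. Straight flow keeps the training noise but makes one prediction. Residual regression, as defined in their appendix, makes two predictions without noise. In the first, the extra input is independent of the action. In the second, it is a function of the observation. Both ideal policies therefore equal the conditional mean and have error $\varepsilon R$. Combining the two ingredients gives $\varepsilon^2R$. In their experiments, too, only the combination matches the flow.

## 5 Related Work

**Regression and generative policies.** Pan et al. (2025) bound how much flow integration can increase a policy's Lipschitz constant in the observation, and attribute the benefit of iteration to manifold adherence. Zhou et al. (2026) find heavy-tailed action residuals in robot data and link the weakness of regression to its allocation of training gradients. The mechanism here is different, since it persists when training is exact.

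**Robustness of transport maps.** The breakdown point of optimal transport was determined by Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024). González-Sanz and Avella Medina (2026) extended it to convex costs. We take from these works the idea of treating the image of one seed as an estimator. The flow map is a reparametrization of the heat-flow map of Kim and Milman (2012). It agrees with optimal transport on the line, where the breakdown point is classical, but not in general (Lavenant and Santambrogio, 2022). Chewi et al. (2025) prove its stability under perturbations measured in relative Fisher information, which do not cover arbitrary contamination. We know of no earlier breakdown result for this map when $d\ge2$.

**Robust losses.** Heilmann and Ochs (2026) replace the squared flow-matching loss by the Euclidean norm, so that the velocity becomes a geometric median. They prove a strict Wasserstein improvement under contamination by one point, when the clean law is a point mass, or is bounded and far from that point. Their aim is the clean distribution. For the different aim of recovering one action, Theorem 1 gives exact recovery under arbitrary minority contamination with the original loss.

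**Geometry of flow trajectories.** Wan et al. (2025) and Pierret et al. (2026) prove that trajectories are captured once they come close enough to a cluster or an atom. Theorem 1 instead identifies seeds that are captured regardless of the geometry of the other data. The view of denoising as descent on a smoothed squared distance, which underlies Lemma A.1, appears in Permenter and Yuan (2024), Cai et al. (2026) and Biccari et al. (2026). Liu and Zuazua (2025) use expected path length to prove almost-sure convergence, and we use that device in Theorem 3(b). The recursion (2.3) is also related to deterministic annealing for redescending M-estimators (Frühwirth and Waltenberger, 2010).

## 6 Discussion

The zero-noise flow starts by moving toward the mean and ends with the breakdown point of a median. MIP takes the first step between the two.

**Scope.** Our results concern ideal policies at a fixed observation. Theorem 1 tolerates errors in the field, but measures them along one trajectory, which an average training loss need not control. We do not claim that contamination accounts for the performance gap on any particular benchmark.

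**Open questions.** We have not characterized the clean laws at which the terminal action, without jitter, has breakdown point $\Phi(-|z|)$. We also do not know the best base of the exponential in Theorem 4, especially as $\varepsilon\to1/2$.

## Appendix A. Basic properties of the flow

For $|u|\le K$, the kernel $e^{-|u-x|^2/2}$ and the norm of its gradient are both at most

$$
e^{-|u-x|^2/4}\le e^{K^2/4}e^{-|x|^2/8}. \tag{A.1}
$$

For a finite measure $\nu$, put $g_j^\nu(\lambda)=\int|a|^je^{-\lambda^2|a|^2/8}\,d\nu(a)$. By Tonelli's theorem,

$$
\int_0^\infty g_1^\nu\,d\lambda\le\sqrt{2\pi}\,\nu(\mathbb R^d),\qquad\int_0^\infty\lambda\,g_2^\nu\,d\lambda\le4\,\nu(\mathbb R^d). \tag{A.2}
$$

Let $\mathbb E_{\lambda,u}$ denote expectation under the posterior that defines $m_\lambda(u)$. Its relative entropy with respect to $\mu$ is nonnegative. Together with Jensen's inequality, this gives

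$$
|u-\lambda m_\lambda(u)|^2\le\mathbb E_{\lambda,u}|u-\lambda a|^2\le-2\log Z_\lambda(u). \tag{A.3}
$$

**Lemma A.1.** *Equation (2.1) has a unique global solution. Put $H_\lambda=-\log Z_\lambda(u_\lambda)\ge0$ and $F_\lambda=H_\lambda/\lambda^2$. Then $F$ is nonincreasing, and for $\lambda\ge\ell>0$,*

$$
\max\big\{\lambda|y'_\lambda|,\ \operatorname{dist}(y_\lambda,\operatorname{supp}\mu)\big\}\le\sqrt{2F_\lambda},\qquad|y_\lambda-y_\ell|\le\sqrt{F_\ell\log(\lambda/\ell)} .
$$

*The map $z\mapsto u_\lambda$ is injective and $C^1$, with Jacobian determinant $e^{H_\lambda-|z|^2/2}$.*

*Proof.* The function $Z$ is continuous and positive. By (A.1), on bounded sets of $(\lambda,u)$ we have $|m_\lambda|+\|\nabla m_\lambda\|\le Cg_1^\mu(\lambda)$, which is integrable by (A.2). Carathéodory's theory gives local existence, uniqueness in both time directions, and $C^1$ dependence on $z$.

Along a solution, let $m$ and $\Sigma$ be the posterior mean and covariance. Direct differentiation gives

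$$
\lambda y'=m-y,\qquad H'=\mathbb E_{\lambda,u}\langle u-\lambda a,\ m-a\rangle=\lambda\operatorname{tr}\Sigma=\operatorname{div}m_\lambda(u).
$$

The Jacobian formula now follows from Liouville's formula and $H_0=|z|^2/2$. By (A.3),

$$
2F\ge\mathbb E_{\lambda,u}|y-a|^2=|m-y|^2+\operatorname{tr}\Sigma .
$$

This proves the first estimate. It also shows that $\lambda F'=\operatorname{tr}\Sigma-2F\le-|\lambda y'|^2$. Integrating against $d\lambda/\lambda$ and applying Cauchy–Schwarz proves the second estimate, which rules out blow-up. ∎

## Appendix B. The majority rule

### B.1 The barrier function

Translate so that $a^\star=0$. Write $\mu=p\delta_0+\nu$, where $\nu(\mathbb R^d)=1-p\le p$. For $u=s\theta$ with $s\ge0$ and $|\theta|=1$, define

$$
W(u,x)=\int_0^s\varphi(|v\theta-x|)\,dv,\qquad\Psi(u,x)=W(u,x)+\bar\Phi(|x|),\qquad G(\lambda,u)=\int\Psi(u,\lambda a)\,d\mu(a).
$$

Since $\Psi(u,0)=\Phi(|u|)$, we have

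$$
G(0,u)=\Phi(|u|),\qquad G(\lambda,u)=p\,\Phi(|u|)+\int\Psi(u,\lambda a)\,d\nu(a). \tag{B.1}
$$

For $s>0$, decompose $x=x_1\theta+x_\perp$ with $x_\perp\perp\theta$, and abbreviate

$$
f=\varphi(|u-x|),\qquad W_1=\int_0^s\frac vs\,\varphi(|v\theta-x|)\,dv,\qquad\omega=W+\tfrac12\bar\Phi(|x|).
$$

Note that $0\le W_1\le W\le\omega$, that $0<\Psi/2\le\omega\le\Psi$, and that $W\le e^{-|x_\perp|^2/2}$.

### B.2 Supporting lemmas

Let $h=\varphi/\bar\Phi$ be the Gaussian hazard rate. A standard normal variable conditioned to exceed $s$ has mean $h(s)$ and variance $1-h'(s)$, where $h'(s)=h(s)(h(s)-s)$. Hence $h(s)>s$ and $0<h'<1$.

**Lemma B.1.** *For all $x$ and all $u\neq0$, we have $f^2/\Psi\le h(s)\,\big(f+2\varphi(s)\big)$.*

*Proof.* The function $v\mapsto\bar\Phi(|v\theta-x|)$ has derivative at most $\varphi(|v\theta-x|)$ almost everywhere. Integrating over $[0,s]$ gives $\bar\Phi(|u-x|)\le\Psi$. Therefore $f^2/\Psi\le f\,h(|u-x|)$.

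If $|u-x|\le s$, this is at most $f\,h(s)$. Otherwise write $|u-x|=s+\tau$ with $\tau>0$. Using $h'<1$ and $h(s)\ge h(0)=\sqrt{2/\pi}$, we get

$$
\frac{\varphi(s+\tau)\,h(s+\tau)}{\varphi(s)\,h(s)}\le e^{-\tau^2/2}\Big(1+\tau\sqrt{\pi/2}\Big)\le1+\sqrt{\frac{\pi}{2e}}<2.\qquad∎
$$

**Lemma B.2.** *For $u\ne0$,*

$$
\nabla_u\Psi=f\theta+W_1x_\perp,\qquad|\nabla_u\Psi|\le1,\qquad\frac{d}{dc}\Big|_{c=1}\Psi(u,cx)\le-x_1f-|x_\perp|^2\omega .
$$

*Proof.* The radial derivative of $W$ is $f$. The transverse derivative is read off from $W=|u|\int_0^1\varphi(|\tau u-x|)\,d\tau$. It follows that

$$
|\nabla_u\Psi|^2\le\frac1{2\pi}+|x_\perp|^2e^{-|x_\perp|^2}\le\frac1{2\pi}+\frac1e<1 .
$$

For the last claim, which is trivial at $x=0$, compute

$$
\langle x,\nabla_xW\rangle=\int_0^s\big[x_1(v-x_1)-|x_\perp|^2\big]\varphi(|v\theta-x|)\,dv=x_1\big(\varphi(|x|)-f\big)-|x_\perp|^2W .
$$

Adding the derivative of $\bar\Phi(c|x|)$ gives

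$$
\frac{d}{dc}\Big|_{c=1}\Psi(u,cx)=-x_1f-|x_\perp|^2W-(|x|-x_1)\,\varphi(|x|). \tag{B.2}
$$

Finally, $|x|-x_1\ge|x_\perp|^2/(2|x|)$ and $\varphi(|x|)\ge|x|\,\bar\Phi(|x|)$. ∎

The next lemma is the main step.

**Lemma B.3.** *If $\lambda>0$, $u\ne0$ and $G(\lambda,u)\le p$, then $\partial_\lambda G+\langle\nabla_uG,m_\lambda(u)\rangle\le0$.*

*Proof.* All integrands are evaluated at $x=\lambda a$. Differentiation under the integral is justified because $\nabla_u\Psi$ and (B.2) are bounded in $x$, locally uniformly in $u$. Put

$$
A=\int f\,d\nu,\qquad P=\int f\,d\mu=p\varphi(s)+A,\qquad Q=\int|x_\perp|^2\omega\,d\nu<\infty .
$$

Then $\lambda m_\lambda(u)=P^{-1}\int xf\,d\nu$. By Lemma B.2,

$$
\lambda\,\partial_\lambda G\le-\int x_1f\,d\nu-Q,\qquad\nabla_uG=P\theta+\int x_\perp W_1\,d\nu .
$$

The radial terms cancel, leaving

$$
\lambda\big(\partial_\lambda G+\langle\nabla_uG,m_\lambda\rangle\big)\le\frac SP-Q,\qquad S:=\Big\langle\int x_\perp f\,d\nu,\ \int x_\perp W_1\,d\nu\Big\rangle .
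$$

It remains to prove $S\le PQ$. We use Buzano's inequality in a real Hilbert space:

$$
\langle\xi,\alpha\rangle\langle\xi,\beta\rangle\le\tfrac12\big(\|\alpha\|\|\beta\|+\langle\alpha,\beta\rangle\big)\|\xi\|^2 .
$$

For unit vectors $\alpha,\beta$, it follows by bounding the left side by $\frac14\langle\xi,\alpha+\beta\rangle^2$. Apply it in $L^2(\omega\,d\nu)$ with $\alpha=f/\omega$, $\beta=W_1/\omega$, and $\xi$ a coordinate of $x_\perp$. Summing over coordinates gives

$$
S\le\tfrac12\big(\|\alpha\|\|\beta\|+\langle\alpha,\beta\rangle\big)\,Q .
$$

We bound the three quantities in turn.

- Since $W_1\le\omega$, we have $\langle\alpha,\beta\rangle\le A$.
- By (B.1) and $G\le p$, we have $\|\beta\|^2\le\int\Psi\,d\nu\le p\,\bar\Phi(s)$.
- By Lemma B.1, $\omega\ge\Psi/2$ and $\nu(\mathbb R^d)\le p$, we have $\|\alpha\|^2\le2h(s)\big(A+2p\varphi(s)\big)$.

Therefore

$$
\|\alpha\|^2\|\beta\|^2\le2p\varphi(s)\big(A+2p\varphi(s)\big)\le\big(A+2p\varphi(s)\big)^2 .
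$$

It follows that $S\le\big(A+p\varphi(s)\big)Q=PQ$. ∎

### B.3 Proof of Theorem 1

Inequality (3.1) is trivial if $\Phi(|u_0|)+\mathcal E\ge p$, so assume otherwise. The function $\Gamma(\lambda)=G(\lambda,u_\lambda)$ is continuous on $[0,\Lambda]$ by dominated convergence. It is locally absolutely continuous on $(0,\Lambda]$, because $G$ is locally Lipschitz for $\lambda>0$.

We claim that for almost every $\lambda$ with $\Gamma(\lambda)\le p$,

$$
\Gamma'(\lambda)\le|u'_\lambda-m_\lambda(u_\lambda)| .
$$

Where $u_\lambda\ne0$, this follows from Lemma B.3 and $|\nabla_uG|\le1$. Almost everywhere on $\{u_\lambda=0\}$ we have $u'_\lambda=0$. At such times the $W$ term has derivative zero, since $0\le W\le|u|$, and the $\bar\Phi$ term is nonincreasing. This proves the claim.

Up to the first time that $\Gamma$ reaches $p$, we therefore have $\Gamma\le\Phi(|u_0|)+\mathcal E<p$. So $\Gamma$ never reaches $p$, and (B.1) gives (3.1).

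For the exact flow, $\mathcal E=0$. If $\Phi(|z|)<p$, then $|u_\lambda|\le\Phi^{-1}(\Phi(|z|)/p)$ for all $\lambda$. This is the stated bound on $a_t$, and it implies $y_\lambda\to0$. ∎

## Appendix C. Breakdown points

### C.1 Supporting lemmas

In this subsection, $\mu=p\mu_{\rm in}+\nu$, where $\mu_{\rm in}$ is a probability measure on $B_r$ and $p\ge\Phi(|z|)+\delta$. This forces $\delta\le1/2$. Put $K=\sqrt{2\log(1/\delta)}>1$. Let $\tilde m$ and $\tilde Z$ be the posterior mean and normalizer for the collapsed law $p\delta_0+\nu$.

**Lemma C.1.**

*(i) If $|u|\le K$ and $\lambda r\le1/(2K)$, then $|m_\lambda(u)-\tilde m_\lambda(u)|\le6K^2r$ and $Z_\lambda(u)\ge e^{-2K^2}$.*

*(ii) We have $|z|<K$. A path that starts at $z$ and ends on the sphere of radius $K$ has defect greater than $\delta/2$ with respect to $\tilde m$.*

*Proof.* (i) For $a\in B_r$, the exponents $|u-\lambda a|^2/2$ and $|u|^2/2$ differ by at most $\frac54K\lambda r\le\frac58$. Hence $|\tilde Z/Z-1|\le2K\lambda r\le1$. Also $\tilde Z\ge\frac12e^{-K^2/2}\ge e^{-K^2}$. This gives $Z\ge\tilde Z/2\ge e^{-2K^2}$ and, by (A.3), $\lambda|\tilde m|\le(1+\sqrt2)K$. Now

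$$
m-\tilde m=\frac pZ\int a\,e^{-|u-\lambda a|^2/2}\,d\mu_{\rm in}+\Big(\frac{\tilde Z}{Z}-1\Big)\tilde m ,
$$

and the two terms have norms at most $r$ and $5K^2r$.

(ii) We have $\bar\Phi(K)<\frac12e^{-K^2/2}=\delta/2$, while $\bar\Phi(|z|)\ge\delta$. So $|z|<K$. By Theorem 1, the defect is at least $p\Phi(K)-\Phi(|z|)>\delta/2$. ∎

**Lemma C.2.** *Suppose $r>0$, and put $\ell=\delta/(12K^2r)$ and $M=K/\ell$. For $\lambda=\ell e^\tau$ with $\tau\ge0$, the flow of $\mu$ from $z$ satisfies*

$$
|y_\lambda|\le M\big(1+\sqrt{2\tau}\big),\qquad\operatorname{dist}(y_\lambda,\operatorname{supp}\mu)\le2M .
$$

*Proof.* Suppose $|u_\lambda|$ first reaches $K$ at some time at most $\ell$. By Lemma C.1(i), its defect with respect to $\tilde m$ is then at most $6K^2r\ell=\delta/2$. This contradicts Lemma C.1(ii). Hence $|u_\ell|<K$, so $|y_\ell|\le M$ and $F_\ell\le2M^2$. Apply Lemma A.1. ∎

### C.2 Proof of Theorem 2

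**Part (a).** Translate by $-R\theta$ and dilate by $1/R$. The law becomes $\varepsilon\delta_0+\nu_R$, where $\nu_R\to(1-\varepsilon)\delta_{-\theta}$ weakly. Denote its field and trajectory by $m^R$ and $u^R$. We must bound $u^R$ uniformly.

By Remark 3.1, whose computation holds for any value of $p$, the limiting trajectory $u^\infty$ stays in some ball $B_{K_0}$. On $B_{K_0+2}$ the normalizers are at least $\varepsilon e^{-(K_0+2)^2/2}$. So (A.1) gives $|m^R_\lambda|\le Cg_1^{\nu_R}(\lambda)$ there, with $C$ independent of $R$ and $\lambda$. Substituting $v=\lambda|a|$ and using weak convergence, we obtain

$$
\limsup_{R\to\infty}\int_0^\alpha g_1^{\nu_R}\,d\lambda\le\alpha,\qquad\limsup_{R\to\infty}\int_\Lambda^\infty g_1^{\nu_R}\,d\lambda\le\int_\Lambda^\infty e^{-v^2/8}\,dv . \tag{C.1}
$$

Fix $\Lambda$ so that $C$ times the last integral is less than $1/2$.

For each $\alpha>0$, we have $m^R\to m^\infty$ uniformly on $[\alpha,\Lambda]\times B_{K_0+2}$, because the integrands are uniformly bounded and uniformly Lipschitz in $a$. With the first bound in (C.1), this gives

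$$
\int_0^\Lambda\sup_{B_{K_0+2}}|m^R_\lambda-m^\infty_\lambda|\,d\lambda\to0 .
$$

By Grönwall's inequality, $|u^R_\lambda|\le K_0+1$ on $[0,\Lambda]$ for large $R$. After time $\Lambda$, the second bound in (C.1) shows that the trajectory travels a distance less than $1$ while in $B_{K_0+2}$. So it never leaves this ball.

**Part (b).** Choose $r>0$ so that $B_r$ contains the clean dataset. If $k/n<\Phi(-|z|)$, then Lemma C.2 applies to every corrupted dataset, with $\delta=\Phi(-|z|)-k/n$. For $\lambda\ge\ell$, the continuous function $|y_\lambda|$ starts at a value at most $M$ and stays in a union of $n$ intervals of length $4M$. Hence $|y_\lambda|\le(4n+1)M$.

If $k/n>\Phi(-|z|)$, apply part (a), taking $\mu_0$ to be the empirical measure of the retained points.

The remaining case is $z=0$ with $k=n/2$, where we use the usual equivariance argument. Split the data into halves $X$ and $X'$. The datasets $X\cup(X'+v)$ and $(X-v)\cup X'$ are both admissible corruptions. Their paths $y_\lambda$ differ by the arbitrary vector $v$, so the output is unbounded.

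**Part (c).** Part (a) gives the upper bound on the breakdown point. Now let $\varepsilon<\Phi(-|z|)$, and choose $r,\delta>0$ with $(1-\varepsilon)\mu_0(B_r)\ge\Phi(|z|)+\delta$. By Lemma C.2, $|y_\ell|\le M$ for every $\mu_1$.

For $\lambda\ge\ell$, we have $Z_\lambda(u_\lambda)\ge e^{-1/2}(1-\varepsilon)\,\mu_0(y_\lambda+B_{1/\lambda})$. The density bound then yields $H_\lambda\le C'\big(1+|y_\lambda|^2+\log(\lambda/\ell)\big)$. By Lemma A.1,

$$
|y'_\lambda|\le C''\lambda^{-2}\Big(1+|y_\lambda|+\sqrt{\log(\lambda/\ell)}\Big),
$$

with constants independent of $\mu_1$. Grönwall's inequality shows that $y_\lambda$ converges and is bounded uniformly in $\mu_1$. ∎

### C.3 Proof of Theorem 3

Part (a) is Lemma C.2, since $\ell r\le1$ and both $\ell r$ and $M/r$ depend only on $\delta$.

For part (b), Lemma C.2 applies with the same constants to every seed in $z+B_\rho$. At time $\lambda=\ell e^\tau$, the image of this ball therefore lies in the centered ball of radius $Ke^\tau(1+\sqrt{2\tau})\le2Ke^{2\tau}$. Comparing volumes with the Jacobian formula of Lemma A.1 gives

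$$
\mathbb E\,e^{H_\lambda}\le e^{K^2/2}\big(2Ke^{2\tau}/\rho\big)^d .
$$

Put $L=d\log(e/\rho)\ge1$. By Jensen's inequality, $\mathbb EH_\lambda\le C_\delta L(1+\tau)$. By Lemma A.1, the expected length of the path $y$ after $\tau=T$ is at most

$$
\frac1\ell\int_T^\infty e^{-\tau}\sqrt{2\,\mathbb EH_{\ell e^\tau}}\,d\tau\le C_\delta\,r\sqrt L\,e^{-T}\sqrt{1+T}.
$$

This is finite, so the limit exists almost surely. Take $T=\frac12\log L$ and add the bound of Lemma C.2 at $\tau=T$. ∎

### C.4 Proof of Proposition 3.2

Let $\mu_1$ be the law of $\big(U,\pm\sqrt{1-U/L}\big)$, where $U$ is uniform on $[0,L]$ and the sign is independent and fair. By reflection symmetry, $y_\lambda=(v_\lambda,0)$. All actions have nonnegative first coordinate, so $v_\lambda\ge0$.

The support of $\mu$ lies on the parabola $a_2^2=1-a_1/L$. On this parabola, with $w=v+1/(2L)$,

$$
|a-(v,0)|^2=(a_1-w)^2+\text{a term independent of }a .
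$$

Let $\bar m$ be the posterior mean for the one-dimensional law $(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}[0,L]$. The identity above shows that

$$
\lambda w'_\lambda=\bar m_\lambda(\lambda w_\lambda)-w_\lambda+\frac1{2L}.
$$

Take $L$ large in terms of $\varepsilon$, and suppose that $\lambda\ge L^2$ and $w\in[0,L]$. The one-dimensional normalizer at $\lambda w$ is at least $e^{-1/2}\varepsilon/(L\lambda)$. By (A.3),

$$
|\bar m_\lambda(\lambda w)-w|\le\frac{\sqrt{1+2\log(L\lambda/\varepsilon)}}{\lambda}\le\frac1{4L}.
$$

Thus $\lambda w'_\lambda\ge1/(4L)$ whenever $\lambda\ge L^2$ and $w_\lambda\le L$. It follows that $w_\lambda\ge L$, and hence $v_\lambda\ge L-1$, for all $\lambda\ge L^2e^{4L^2}$.

Choosing $L=\frac25\sqrt{\log\lambda}$ proves the first assertion. Letting $\lambda\to\infty$ and then $L\to\infty$ proves the second. ∎

## Appendix D. Proof of Theorem 4

### D.1 Upper bound

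Use the notation of Appendix C.1 with $z=0$, $p=1-\varepsilon$ and $\nu=\varepsilon\mu_1$. Write $g_j=g_j^\nu$. In this subsection, constants $C$ depend only on $\delta$.

On $B_K$ we have $\tilde Z\ge e^{-K^2}$. By (A.1), the quotient rule and $g_1^2\le g_2$,

$$
|\tilde m_\lambda|+\|\nabla\tilde m_\lambda\|\le Cg_1(\lambda),\qquad|\partial_\lambda\tilde m_\lambda|\le Cg_2(\lambda)\qquad\text{on }B_K. \tag{D.1}
$$

Since $\nu$ has mass $\varepsilon$ and is supported in $B_R$, the definition of $g_1$ and (A.2) give

$$
\sup_\lambda\Big(\lambda+\frac1R\Big)g_1(\lambda)+\int_0^\infty g_1\,d\lambda+\int_0^\infty\Big(\lambda+\frac1R\Big)g_2\,d\lambda\le C\varepsilon . \tag{D.2}
$$

Choose the grid $\lambda_k=((1+\eta)^k-1)/R$, whose steps are $\Delta_k=\eta(\lambda_k+1/R)$. Put $\Lambda=\lambda_{N-1}$. For a constant $c\le1/(2K)$ to be fixed below, let $\eta$ be the largest number satisfying

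$$
\eta\varepsilon\le c\qquad\text{and}\qquad r\Lambda\le c .
$$

Interpolate the iterates (2.3) linearly to get a path $\hat u$. Consider it until time $\Lambda$, or until $|\hat u|$ first reaches $K$ if that happens sooner. For $\lambda\in[\lambda_k,\lambda_{k+1}]$, Lemma C.1(i), (D.1) and (D.2) give

$$
|\hat u_\lambda-u_k|\le C\Delta_k\big(g_1(\lambda_k)+r\big)\le C(\eta\varepsilon+r\Lambda)\le Cc .
$$

Changing in turn the law, the time and the position, we find

$$
|m_{\lambda_k}(u_k)-\tilde m_\lambda(\hat u_\lambda)|\le Cr+C\int_{\lambda_k}^{\lambda_{k+1}}g_2+Cc\,g_1(\lambda).
$$

So the defect of $\hat u$ with respect to $\tilde m$ is at most

$$
Cr\Lambda+C\eta\int_0^\infty\Big(\lambda+\frac1R\Big)g_2\,d\lambda+Cc\int_0^\infty g_1\,d\lambda\le Cc .
$$

Fix $c=c_\delta$ so that this is at most $\delta/2$. By Lemma C.1(ii), the path never reaches radius $K$. Therefore

$$
|\pi^N_\mu|\le Cr+Cg_1(\Lambda)\le Cr+\frac{C\varepsilon}{\Lambda+1/R}.
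$$

If $r\Lambda=c$, the right side is at most $C_\delta r$. Otherwise $\eta=c/\varepsilon$, and since $\varepsilon+c\le1$,

$$
\frac{\varepsilon}{\Lambda+1/R}=\varepsilon R\Big(\frac{\varepsilon}{\varepsilon+c}\Big)^{N-1}\le R\Big(\frac{\varepsilon}{\varepsilon+c}\Big)^{N}.\qquad∎
$$

### D.2 Lower bound

Placing all the mass at a point of norm $r$ gives the lower bound $r$. For the other bound, we take $\mu_0=\delta_0$ and work on a line. We will place one outlier at each late iterate, using a fixed-point argument.

**Choosing the scale.** Fix any grid. Put $q=16/\varepsilon$ and $\ell_i=\max\{\lambda_i,1/R\}$ for $0\le i\le N-1$. Let $k$ minimize $\ell_iq^{-i}$, and set $A=1/\ell_k$ and $J=N-1-k$. By minimality,

$$
Rq^{-k}\le A\le R,\qquad\lambda_iA\le1\quad(i\le k),\qquad\lambda_{k+j}A\ge q^j\quad(1\le j\le J). \tag{D.3}
$$

For the last inequality, note that $\ell_{k+j}\ge q^j\ell_k>1/R$, so $\ell_{k+j}=\lambda_{k+j}$.

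**Placing the outliers.** For $(b_1,\dots,b_J)\in[0,A]^J$, let $\mu$ have mass $\varepsilon/2$ at $A$, mass $\varepsilon2^{-j-1}$ at $b_j$, and all remaining mass at $0$. This law is admissible.

Write $m_i=m_{\lambda_i}(u_i)$. Put $y_i=u_i/\lambda_i$ for $1\le i<N$, and $y_N=\pi^N_\mu$. Then $y_1=m_0$, and each $y_{i+1}$ is a convex combination of $y_i$ and $m_i$. All these numbers lie in $[0,A]$ and depend continuously on $(b_j)$. By Brouwer's theorem, we can choose the outliers so that

$$
b_j=y_{k+j}\qquad(1\le j\le J).
$$

**Following the iterates.** We prove by induction that $y_{k+j}\ge(\varepsilon/4)^jA$ for $1\le j\le J+1$.

For $i\le k$, both $u_i$ and $\lambda_iA$ lie in $[0,1]$. The normalizer is at most $1$, so the posterior weight of $A$ is at least $\frac\varepsilon2e^{-1/2}\ge\varepsilon/4$. Hence $m_0,\dots,m_k\ge\varepsilon A/4$, which proves the case $j=1$.

Suppose the claim holds for some $j\le J$. By (D.3), $u_{k+j}=\lambda_{k+j}b_j\ge4^j$. At this step the kernel equals $1$ at $b_j$. On $[0,b_j/2)$ it is at most $e^{-16^j/8}\le2^{-j-1}$. So the posterior mass of $[b_j/2,\infty)$ is at least

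$$
\frac{\varepsilon2^{-j-1}}{\varepsilon2^{-j-1}+2^{-j-1}}\ge\frac\varepsilon2 .
$$

Thus $m_{k+j}\ge\varepsilon b_j/4$, and therefore $y_{k+j+1}\ge\varepsilon b_j/4$. This completes the induction.

Taking $j=J+1$ and using (D.3),

$$
\pi^N_\mu\ge(\varepsilon/4)^{N-k}\,(\varepsilon/16)^k\,R\ge(\varepsilon/16)^NR.\qquad∎
$$
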